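# ENCORE: Optimizing Training Data Mixtures at the Optimal Rate via One-Sided Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

When the data of an evaluation task are hidden, a training mixture can only be tuned by training models and observing their losses. DUET (Chen et al., 2025) does this with $k$ sampled mixtures per iteration, and its main theorem bounds the limiting average attained regret by a constant of order $k^{-1/2}$. How quickly can the optimal mixture actually be approached? We answer this under the same assumptions, using the fact that a sampled mixture can only overestimate the best loss at its mixing ratio. For DUET's own regret, we attain the smallest possible limit, which is at most $1/k$, and reduce the cumulative cost of the ratio search from about $\sqrt T$ to a polylogarithm of the number of iterations $T$. Retaining the best model found so far, which needs no extra training, removes the linear term. With $n$ data domains, we prove that the minimax regret is then

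$$\Theta\Big(1+\frac1k\Big[\log T+\Big(\frac{\log T}{\log\log T}\Big)^{n-1}\Big]\Big),$$

and we give an algorithm, **ENCORE**, that attains it. With a different schedule, ENCORE stays within an additive constant of an oracle that knows the optimal ratio, on every fixed objective.

## 1 Introduction

The owner of a language model often learns how well the model performs without seeing the data on which it is used. Chen et al. (2025) showed how to tune a training mixture from such feedback. Their algorithm DUET proposes a mixing ratio by Bayesian optimization (BO), trains on $k$ random mixtures with that ratio, and reports the smallest loss to the BO routine.

They assume that each loss exceeds the best loss at its ratio by a unit-rate exponential variable truncated at $c$. Their Theorem 4.1 states that, with probability at least $1-\delta$, the attained cumulative regret satisfies

$$\lim_{T\to\infty}\frac{\tilde R_T}{T}\le \frac6k+\frac{6}{\delta^{1/4}\sqrt k}+2A_{c,k}+\frac{\sqrt{2A_{c,k}}}{\delta^{1/4}},\qquad A_{c,k}=\frac{c^2(1-e^{-c}-c/2)^{k-1}}{(1-e^{-c})^k}.\tag{1}$$

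This bound does not vanish for fixed $k$, so it does not establish convergence to the optimal mixture. Its proof also treats the sampling error as generic sub-Gaussian noise, although the error is never negative. What is the best rate once this structure is used?

We answer with **ENCORE**, which keeps DUET's inner sampler and replaces its outer loop. Globally, it reconstructs the objective from sample minima. Locally, it spreads its trials over promising cells at many resolutions at once.

**Related works.** Attained regret was introduced by Chen et al. (2024), and (1) builds on the BO analysis of Chowdhury and Gopalan (2017). Stronger BO algorithms have regret $\tilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain (Camilleri et al., 2021; Li and Scarlett, 2022). For the squared exponential (SE) kernel on $[0,1]^d$, $\gamma_T$ has order $(\log T)^{d+1}/(\log\log T)^d$ (Iwazaki, 2026; Janz et al., 2026). Under Gaussian noise, Ma and Scarlett (2026) place the minimax regret between the orders $\sqrt{T\gamma_T/\log T}$ and $\sqrt{T\gamma_T}$. Running such algorithms on centered observations already improves the constant in (1), but leaves a remainder of order at least $\sqrt T$.

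The benefit of one-sided errors is well known in boundary regression (Hall and Van Keilegom, 2009; Jirak et al., 2014). The closest bandit result is by Kleinberg et al. (2008), who use a jump in the noise density to improve the regret exponent for Lipschitz objectives. Polylogarithmic regret is known under other feedback models, such as quantum oracles (Dai et al., 2023) and noise that vanishes at the optimum (Lumbreras and Tomamichel, 2024).

Extreme bandits score the best observation from finitely many arms (Cicirello and Smith, 2005; Carpentier and Valko, 2014). Without assumptions on the arms, no policy can match the oracle (Nishihara et al., 2016). Accumulating the gap of the best solution over time is the idea behind the primal integral (Berthold, 2013).

To our knowledge, the following rates are new.

- For the regret in (1), we attain the optimal limit with a polylogarithmic cost for the ratio search, and we prove a polylogarithmic lower bound on that cost (Theorem 4.1).
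- When the best model is retained, we determine the minimax cumulative regret and the minimax error of the returned mixture, up to constants independent of $T$, $k$ and $c$ (Theorem 4.2). This is our main result.
- For each fixed objective, we determine the optimal retained regret up to an additive constant (Theorem 4.3).

## 2 Preliminaries

### 2.1 Bayesian optimization

Let $n\ge2$ and $d=n-1$. A mixing ratio $r=(r^{(1)},\dots,r^{(n)})$ lies in the probability simplex $\mathcal S\subset\mathbb R^n$. As in DUET, the kernel is $\kappa(r,r')=\exp(-\|r-r'\|^2/(2\ell^2))$. It has the expansion $\kappa(r,r')=\sum_\alpha\phi_\alpha(r)\phi_\alpha(r')$ over multi-indices $\alpha$, where

$$\phi_\alpha(r)=\frac{r^\alpha G(r)}{\ell^{|\alpha|}\sqrt{\alpha!}},\qquad G(r)=e^{-\|r\|^2/(2\ell^2)}.\tag{2}$$

Its reproducing kernel Hilbert space (RKHS) consists of the functions $f=\sum_\alpha b_\alpha\phi_\alpha$ on $\mathcal S$ with $\sum b_\alpha^2<\infty$, and $\|f\|_\kappa^2$ is the least such sum (Steinwart and Christmann, 2008, Theorem 4.21). Fix $B>0$ and let $\mathcal F_B=\{f:\|f\|_\kappa\le B\}$. Its members satisfy $|f|\le B$.

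We write $f^*=\min_{\mathcal S}f$ and

$$D_T=(\log T/\log\log T)^d.$$

The constants $C$, $T_0$ and those implicit in $\asymp$ depend only on $n,\ell,B$. The value of $C$ may change between occurrences.

### 2.2 Problem setting: Optimizing data mixtures from one-sided feedback

Let $f(r)$ be the least evaluation loss among mixtures with ratio $r$, so that $f^*$ is the loss of an optimal mixture. We assume $f\in\mathcal F_B$. At iteration $t$, the learner chooses $r_t$ and trains on $k$ sampled mixtures with this ratio. The smallest of their losses is $\tilde y_t=f(r_t)+\epsilon_t$.

**DUET's model.** The $k$ losses are $f(r_t)+\xi_{t,i}$, where the $\xi_{t,i}$ are independent with density $pe^{-u}$ on $[0,c]$. Put

$$p=\frac1{1-e^{-c}},\qquad a=pk,\qquad \mu_k=\mathbb E\epsilon_t .$$

For $u\in[0,c]$, we have $\mathbb P(\xi>u)=1-p(1-e^{-u})$. The inequality $1-e^{-u}\le u$ and Bernoulli's inequality give

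$$1-pu\le\mathbb P(\xi>u)\le e^{-pu}\qquad(u\ge0).\tag{3}$$

Hence $1/(p(k+1))\le\mu_k\le1/a$. Our lower bounds hold in this model, even for randomized learners that see all $k$ losses. Our upper bounds need only the following weaker condition.

**Condition (O).** Given the past and $r_t$, the error $\epsilon_t$ has an unknown law that may depend on $r_t$ but on nothing else. It is nonnegative and exceeds each $u\ge0$ with probability at most $e^{-au}$, where $a\ge1$.

**Regret.** Let $\Delta_t=f(r_t)-f^*$ and $\bar y_t=\min_{s\le t}\tilde y_s$. The *attained regret* of (1) and the *retained regret* are

$$\tilde R_T=\sum_{t=1}^T(\tilde y_t-f^*)=\sum_{t=1}^T\epsilon_t+\sum_{t=1}^T\Delta_t,\qquad \bar R_T=\sum_{t=1}^T(\bar y_t-f^*).$$

Here $\bar y_t$ is the loss of the mixture that DUET's output rule returns after $t$ iterations. Equivalently, $\bar R_T$ is the attained regret when the stored best model competes with the $k$ new ones.

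## 3 Optimizing Training Data Mixtures using ENCORE

### 3.1 Reparameterization of the mixing ratio

We first remove the boundary of the simplex. For $\theta$ in the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, put $x_i=(1+\cos\theta_i)/2$ and

$$\Psi(\theta)=\Big(x_1,\ (1-x_1)x_2,\ \dots,\ x_d\prod_{i<d}(1-x_i),\ \prod_{i\le d}(1-x_i)\Big).$$

This map is onto $\mathcal S$, so $F=f\circ\Psi$ has minimum $f^*$. To *query* $\theta$ is to spend one iteration at the ratio $\Psi(\theta)$.

**Lemma 3.1.** *There is $C_0=C_0(n,\ell,B)$ with the following property. For each $f\in\mathcal F_B$ and $m\ge2$, some polynomial $P$ of degree at most $m$ satisfies*

$$|F-P\circ\Psi|+\|\nabla(F-P\circ\Psi)\|_1\le C_0m^{-m/3}\quad\text{on }\mathbb T^d .$$

*Moreover, $F$ is real analytic.*

The proof is in App. A.1. Our algorithms run in epochs $j=1,2,\dots$. Epoch $j$ uses the least power of two $m_j$ with $m_j\log_2m_j\ge3j$. The approximation error is then at most $C_02^{-j}$, and $4\le m_j\le Cj/\log(j+1)$.

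### 3.2 Using order statistics for the inner problem

Samples taken at different ratios all contribute to the best loss. The next lemma, proved in App. A.2, lets us pool them with any weights.

**Lemma 3.2.** *Let $\epsilon_1,\dots,\epsilon_N$ be independent and nonnegative, with $\mathbb P(\epsilon_i>u)\le e^{-au}$. For $x_i\ge0$ and weights $\omega_i\in[0,1]$, not all zero,*

$$\mathbb E\min_i(x_i+\epsilon_i)\le\frac{\sum_i\omega_ix_i+1/a}{\sum_i\omega_i}.$$

### 3.3 Using sample minima for the outer problem

In epoch $j$, write

$$m=m_j,\qquad K=m^d=2^L,\qquad \sigma=K2^{-j},\qquad\Lambda=41^d .$$

Let $\Phi_m(x)=\sum_{|h|<m}(1-|h|/m)e^{ihx}\ge0$ be the Fejér kernel. Let $\psi=(2\Phi_{2m}-\Phi_m)/(4m)$, a normalized de la Vallée Poussin kernel (Zygmund, 1959).

The *nodes* are the $(4m)^d$ points $z$ of the grid in $\mathbb T^d$ with spacing $2\pi/(4m)$. Query each node $\lceil8\Lambda/(a\sigma)\rceil$ times, let $y_z$ be the smallest value observed, and set

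$$\hat F(\theta)=\sum_zy_z\psi_z(\theta),\qquad \psi_z(\theta)=\prod_{i=1}^d\psi(\theta_i-z_i).\tag{4}$$

**Lemma 3.3.** *Assume (O) and let $\eta=\hat F-F$. Every fixed axis-parallel closed cube $Q$ of side at most $2\pi/m$ satisfies*

$$\mathbb E\exp\big(4\max_Q|\eta|/\sigma\big)\le C,\qquad\mathbb E\max_Q\|\nabla\eta\|_1^4\le C(m\sigma)^4 .$$

The proof is in App. A.3. We use these bounds one cube at a time, because a union bound over cubes would lose a factor $\log K$.

### 3.4 Interleaving estimation and search

For each *level* $v=0,\dots,L$, let $\mathcal Q_v$ be the grid of $K2^{vd}$ closed cubes of side $2\pi/(m2^v)$ that tile $\mathbb T^d$. Define

$$w_v=2^{-\min(v,L-v)/2},\qquad H_j=\big\lceil(8\cdot164^d+7)2^j/a\big\rceil+4^dK+2K^{d+1}.$$

> **Algorithm 1: ENCORE**
>
> **Input:** $a$ and positive integers $g_1,g_2,\dots$. For each epoch $j=1,2,\dots$:
>
> 1. Query the nodes and compute $\hat F$ by (4).
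> 2. For every level $v$ and $Q\in\mathcal Q_v$, find $\theta_Q\in\arg\min_Q\hat F$. Let $\pi_v$ be the distribution on $\mathcal Q_v$ proportional to $\exp(-\hat F(\theta_Q)/\sigma)$.
> 3. For every $v$ and $Q\in\mathcal Q_v$, query $\theta_Q$ exactly $\lceil w_v\pi_v(Q)2^j/a\rceil$ times.
> 4. Query a global minimizer of $\hat F$ until the epoch has lasted $g_jH_j$ iterations.
>
> When stopped, return the best mixture evaluated.

Ties are broken by a fixed measurable rule. Since $\sum_vw_v<7$ and $\sum_v|\mathcal Q_v|\le2K^{d+1}$, Steps 1–3 take at most $H_j$ iterations.

The regret $\tilde R_T$ charges every poor query, so for it we use phased elimination (Lattimore and Szepesvári, 2020, Ch. 22). Every nonempty compact $\mathcal A\subset\mathcal S$ contains a *norming set* $Y$ of at most $C(m\log m)^d$ points, meaning that

$$\max_{\mathcal A}|P|\le2\max_Y|P|\quad\text{for all polynomials $P$ of degree at most $m$.}\tag{5}$$

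This is due to Bloom et al. (2012, Proposition 23). We recall their argument in App. A.4.

> **Algorithm 2: ENCORE with elimination**
>
> **Input:** $a$, $C_0$ and $\delta\in(0,1)$. Set $\mathcal A_1=\mathcal S$ and $\tau_j=(C_0+1)2^{-j}$. For $j=1,2,\dots$:
>
> 1. Choose a norming set $Y_j\subset\mathcal A_j$ for degree $m_j$.
> 2. Query each $z\in Y_j$ exactly $\lceil2^ja^{-1}\log(2j^2|Y_j|/\delta)\rceil$ times. Let $y_z$ be the smallest value.
> 3. Choose $\hat P$ of degree at most $m_j$ minimizing $\max_{z\in Y_j}|\hat P(z)-y_z|$.
> 4. Set $\mathcal A_{j+1}=\{r\in\mathcal A_j:\hat P(r)\le\min_{\mathcal A_j}\hat P+10\tau_j\}$.

## 4 Theoretical Analysis

### 4.1 Convergence analysis using attained regret

We begin with the quantity bounded in (1). Infima below range over all algorithms.

**Theorem 4.1.** *Assume (O) and $f\in\mathcal F_B$. With probability at least $1-\delta$, Algorithm 2 satisfies, for all $T\ge T_0$,*

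$$\tilde R_T\le\sum_{t=1}^T\epsilon_t+C+\frac Ca\,\log^{d+1}(aT)\,\log\frac{\log(aT)}\delta .\tag{6}$$

*In DUET's model it follows that, with probability at least $1-\delta$,*

$$\lim_{T\to\infty}\frac{\tilde R_T}T=\mu_k\le\frac{1-e^{-c}}k,$$

*whereas every algorithm has $\liminf\tilde R_T/T\ge\mu_k$ almost surely. In that model, for $T\ge T_0$,*

$$\frac1C\Big(1+\frac{D_T}a\Big)\le\inf\sup_{f\in\mathcal F_B}\mathbb E\tilde R_T-T\mu_k\le C\Big(1+\frac{\log^{d+2}T}a\Big).\tag{7}$$

The proof is in App. A.4, with the lower bound in App. A.6. For $k=c=1$, the right side of (1) exceeds $12$, while $\mu_1=1-1/(e-1)<0.42$. The substantial gain is the remainder in (7), which replaces the $\tilde O(\sqrt T)$ term of sub-Gaussian analyses.

### 4.2 Convergence analysis using retained regret

**Theorem 4.2.** *In DUET's model, for all $k\ge1$, $c>0$ and $T\ge T_0$,*

$$\inf\sup_{f\in\mathcal F_B}\mathbb E\bar R_T\ \asymp\ 1+\frac{\log T+D_T}{a}.\tag{8}$$

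*If also $T\ge a$, the error of the returned mixture satisfies*

$$\inf\sup_{f\in\mathcal F_B}\mathbb E[\bar y_T-f^*]\ \asymp\ \frac{D_T}{aT}.\tag{9}$$

*Algorithm 1 with $g_j=1$ attains both upper bounds under (O) alone, without knowing $T$, $B$ or $\ell$.*

The proof is in Apps. A.5 and A.6. The average retained regret thus tends to zero even for $k=1$.

The upper bound in (8) does not follow from (9). For fixed $a$, summing (9) over time gives order $D_T\log T$, the order of the information gain. For $n\ge3$, (8) is smaller by a factor $\log T$. The reason is that no objective can be hard at all times. An epoch is expensive only if the number of near-optimal cells drops sharply around the current accuracy, and a monotone count allows few such drops.

A fixed objective admits a more precise answer.

**Theorem 4.3.** *Assume (O). For every $f$ in the RKHS, there is $C_{f,a}<\infty$ such that Algorithm 1 with $g_j=j^2$ satisfies, for all $T\ge2$,*

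$$\mathbb E[\bar y_T-f^*]\le\frac1{aT}+\frac{C_{f,a}}{T\log^2T},\qquad\mathbb E\bar R_T\le\frac{\log T}a+C_{f,a}.$$

*In DUET's model every algorithm, even one that knows $f$, satisfies*

$$\mathbb E[\bar y_T-f^*]\ge\frac1{a(T+1)},\qquad\mathbb E\bar R_T\ge\frac{\log (T/2)}a.\tag{10}$$

The proof is in App. A.7. Ignorance of the optimal ratio therefore costs only a bounded amount of retained regret. The minimizers of $f$ may be degenerate, lie on the boundary, or form a continuum. For $n\ge3$, (8) shows that no algorithm can make $C_{f,a}$ uniform over $\mathcal F_B$.

## 5 Practical considerations

Any data selection method satisfying (O) may serve as the inner sampler, and its error law may vary with the ratio. Retention requires storing one model.

If $c$ is unknown, the algorithms can be run with $k$ in place of $a$, since (O) still holds. This costs at most a factor $p$ in the upper bound of (8). It leaves the leading constant of Theorem 4.3 unchanged, because the last step of that proof can use the true $a$.

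## 6 Conclusion and Limitations

The one-sided error of DUET's inner problem makes the outer search exponentially cheaper than sub-Gaussian theory suggests. We determined the optimal retained regret up to constant factors in the worst case, and up to an additive constant for each objective.

The two bounds in (7) still differ by a factor $(\log T)^{2+o(1)}$, and Theorems 4.2 and 4.3 use different schedules. Our guarantees concern new outer loops and the SE kernel. Like DUET's analysis, they treat ratios as continuous and the evaluation of a trained model as deterministic, so additional two-sided feedback noise is not covered. Our constants grow at least exponentially with $n$, and we report no experiments.

## A Proofs

We use Bernstein's inequality: a trigonometric polynomial $S$ of degree at most $m$ satisfies $\max|S'|\le m\max|S|$ (Zygmund, 1959). If $P$ has degree at most $m$, then $P\circ\Psi$ is a trigonometric polynomial of degree at most $m$ in each variable.

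### A.1 Proof of Lemma 3.1

By (2) and Cauchy–Schwarz, $f$ extends to an entire function on $\mathbb C^n$ with

$$|f(x+iy)|\le e^{(\|y\|^2-\|x\|^2)/(2\ell^2)}\cdot Be^{(\|x\|^2+\|y\|^2)/(2\ell^2)}=Be^{\|y\|^2/\ell^2}.$$

In particular, $F$ is real analytic. Let $f_s$ be the homogeneous Taylor term of degree $s\ge1$. For $r\in\mathcal S$ we have $\|r\|\le1$. Cauchy's estimate for $w\mapsto f(wr)$ on the circle $|w|^2=s\ell^2/2$ then gives

$$|f_s(r)|\le B\big(2e/(s\ell^2)\big)^{s/2}.$$

By Bernstein's inequality, $\|\nabla(f_s\circ\Psi)\|_1$ is at most $ds$ times this bound. The Taylor polynomial of degree $m$ therefore has total error at most

$$B\sum_{s>m}(1+ds)\big(2e/(s\ell^2)\big)^{s/2}\le C_0m^{-m/3}.\qquad\blacksquare$$

### A.2 Proof of Lemma 3.2

Put $W=\sum_i\omega_i$ and $\bar x=\sum_i\omega_ix_i/W$. Since $(u-x_i)_+\ge\omega_i(u-x_i)$,

$$\mathbb P\big(\min_i(x_i+\epsilon_i)>u\big)\le e^{-a\sum_i(u-x_i)_+}\le e^{-aW(u-\bar x)}.$$

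Integrate this over $u\ge\bar x$, and use the bound $1$ on $[0,\bar x]$. $\blacksquare$

### A.3 Proof of Lemma 3.3

First take $d=1$. The grid average of a trigonometric polynomial of degree below $4m$ equals its constant coefficient. Since Fejér kernels are nonnegative, $\sum_z|\psi(x-z)|\le3$. The Fourier coefficients of $2\Phi_{2m}-\Phi_m$ equal $1$ for $|h|\le m$ and vanish for $|h|\ge2m$. Hence $\sum_zS(z)\psi(x-z)=S(x)$ whenever $S$ has degree at most $m$.

Applying Bernstein's inequality to all signed sums $\sum_z\pm\psi(x-z)$ gives $\sum_z|\psi^{(i)}(x-z)|\le3(2m)^i$. On an interval $I$, a smooth function is bounded in absolute value by its absolute value at an endpoint plus the integral of its absolute derivative. Thus, if $|I|\le2\pi/m$,

$$\sum_z\max_{x\in I}|\psi^{(i)}(x-z)|\le3(1+4\pi)(2m)^i\le41(2m)^i .$$

Taking products gives, in dimension $d$,

$$\sum_z\max_Q|\psi_z|\le\Lambda,\qquad\sum_z\max_Q\|\nabla\psi_z\|_1\le2dm\Lambda.\tag{11}$$

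Let $P$ be given by Lemma 3.1, and put $R=F-P\circ\Psi$ and $\zeta_z=y_z-F(z)\ge0$. Because $P\circ\Psi$ is reproduced exactly,

$$\eta=\sum_z\zeta_z\psi_z+\Big(\sum_zR(z)\psi_z-R\Big).$$

By (11), the term in parentheses is at most $C2^{-j}\le C\sigma$ in absolute value, and its gradient has norm at most $Cm\sigma$.

Condition (O) gives $\mathbb P(\zeta_z>u)\le e^{-8\Lambda u/\sigma}$. Hence $\mathbb Ee^{4\Lambda\zeta_z/\sigma}\le2$ and $\|\zeta_z\|_{L^4}\le C\sigma$. The numbers $\max_Q|\psi_z|/\Lambda$ sum to at most one, so convexity gives

$$\mathbb E\exp\Big(\frac4\sigma\sum_z\zeta_z\max_Q|\psi_z|\Big)\le2 .$$

This proves the first claim. The second follows from (11) and Minkowski's inequality. $\blacksquare$

### A.4 Proof of Theorem 4.1

**Norming sets.** Choose an integer $\nu\le C\log m$ with $(\nu m+1)^d\le2^\nu$. After eliminating $r^{(n)}$, we see that polynomials of degree at most $\nu m$, restricted to $\mathcal A$, form a space of dimension $N\le(\nu m+1)^d$.

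Let $Y$ consist of $N$ points of $\mathcal A$ that maximize the absolute determinant of the evaluation matrix of a basis. By Cramer's rule, the Lagrange functions of $Y$ are bounded by $1$ on $\mathcal A$. Interpolating $P^\nu$ gives $\max_{\mathcal A}|P|^\nu\le N\max_Y|P|^\nu$, which proves (5). In particular, $|Y_j|\le Cj^d$.

**Elimination.** Given the past, the probability that $y_z>f(z)+2^{-j}$ for some $z\in Y_j$ is at most $\delta/(2j^2)$. With probability at least $1-\delta$ this happens in no epoch. We work on that event.

The polynomial $P$ of Lemma 3.1 is within $\tau_j$ of the data on $Y_j$, and therefore so is $\hat P$. By (5), $|\hat P-P|\le4\tau_j$ on $\mathcal A_j$, so $|\hat P-f|\le5\tau_j$ there. By induction, every minimizer of $f$ survives, and $f-f^*\le20\tau_j$ on $\mathcal A_{j+1}$.

Consequently $\Delta_t\le C2^{-j}$ throughout epoch $j$, including $j=1$. That epoch contributes at most

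$$Cj^d\big(2^{-j}+a^{-1}\log(2j/\delta)\big)$$

to $\sum_t\Delta_t$. It lasts at least $2^ja^{-1}\log2$ iterations, so only epochs $j\le\log_2(aT)+2$ begin by time $T$. Summing proves (6).

**DUET's model.** The $\epsilon_t$ are i.i.d. with mean $\mu_k$ under every algorithm. Both limit statements follow from the strong law of large numbers, (6) and $\Delta_t\ge0$.

Also, $\mathbb E\tilde R_T-T\mu_k=\mathbb E\sum_t\Delta_t$. Take $\delta=1/T$, so that the failure event contributes at most $2B$. The resulting bound is $C+C\log^{d+2}(aT)/a$. If $a\le T$, use $\log(aT)\le2\log T$. If $a>T$, the bound is at most $C$. This proves the upper bound in (7). The lower bound is proved in App. A.6. $\blacksquare$

### A.5 Proof of the upper bounds in Theorem 4.2

Realize each $\epsilon_t$ as a function of $r_t$ and an independent uniform variable. In Algorithm 1, node queries occur at deterministic times and ratios, and their outcomes determine all other ratios. Conditionally on all node observations, the remaining errors are thus independent and satisfy the tail bound in (O). Lemma 3.2 applies to them.

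Let $U_j$ be the value of $\bar y_t-f^*$ at the end of epoch $j$. Define the deterministic quantities

$$\Delta_Q=\min_QF-f^*,\qquad N_v(u)=\#\{Q\in\mathcal Q_v:\Delta_Q\le u\},\qquad Z_v=\sum_{Q\in\mathcal Q_v}e^{-\Delta_Q/\sigma}.$$

Note that $N_v(u)\ge1$ for $u\ge0$. The first lemma measures what one level achieves in one epoch.

**Lemma A.1.** *For every epoch $j$ and level $v$,*

$$2^j\,\mathbb EU_j\le C\Big(2^{L-v}+\frac{Z_v}{w_vN_v(2^{-v}\sigma)}\Big).$$

*Proof.* Let $\mathcal G=\{Q\in\mathcal Q_v:\Delta_Q\le2^{-v}\sigma\}$. For $Q\in\mathcal Q_v$, put

$$X_Q=e^{-(\hat F(\theta_Q)-f^*)/\sigma},\qquad E_Q=e^{\max_Q|\eta|/\sigma},\qquad O_Q=\max_Q\eta-\min_Q\eta .$$

Lemma 3.3 gives $\|E_Q\|_{L^4}\le C$. Since $Q$ has side $2\pi/(m2^v)$, it also gives $\|O_Q\|_{L^4}\le C2^{-v}\sigma$.

By the definition of $\theta_Q$,

$$F(\theta_Q)-f^*\le\Delta_Q+O_Q,\qquad|\hat F(\theta_Q)-f^*-\Delta_Q|\le\max_Q|\eta| .$$

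The second inequality implies $X_Q\le e^{-\Delta_Q/\sigma}E_Q$ for all $Q$, and $1/X_Q\le3E_Q$ for $Q\in\mathcal G$.

For each $Q\in\mathcal G$, give its Step 3 queries weights in $[0,1]$ with total $w_v\pi_v(Q)2^j/a$. Lemma 3.2 yields

$$\mathbb E[U_j\mid\text{nodes}]\le2^{-v}\sigma+\frac{\sum_{Q\in\mathcal G}X_QO_Q+2^{-j}w_v^{-1}\sum_{Q\in\mathcal Q_v}X_Q}{\sum_{Q\in\mathcal G}X_Q}.$$

By the inequalities of Minkowski and Hölder, the numerator has $L^2$ norm at most

$$C|\mathcal G|2^{-v}\sigma+C2^{-j}Z_v/w_v .$$

The reciprocal of the denominator is at most $|\mathcal G|^{-2}\sum_{Q\in\mathcal G}1/X_Q$, by the inequality between arithmetic and harmonic means. Its $L^2$ norm is therefore at most $C/|\mathcal G|$. Apply Cauchy–Schwarz and use $2^j\sigma=2^L$. $\blacksquare$

The second lemma shows that few epochs are expensive.

**Lemma A.2.** *Every epoch satisfies $2^j\mathbb EU_j\le Cm_j^d$. If $\mathcal J$ is a set of epochs with a common value $m_j=m$, then*

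$$\sum_{j\in\mathcal J}2^j\,\mathbb EU_j\le C\big(|\mathcal J|+m^d\big).$$

*Proof.* Within $\mathcal J$, the grids and the functions $N_v$ are fixed, while $\sigma=2^{L-j}$ varies. Put $A_v=2w_v2^{L-v}$ and $h_v=2^{v+d+1}$. Since $h_v\ge(d+2)v$ and $w_v\ge2^{-v/2}$,

$$|\mathcal Q_v|e^{-h_v}\le2^{L-2v}\le A_v .$$

Splitting the sum $Z_v$ at $\Delta_Q=h_v\sigma$ gives $Z_v\le N_v(h_v\sigma)+A_v$.

Call level $v$ *crowded* in epoch $j$ if

$$N_v(h_v\sigma)>A_vN_v(2^{-v}\sigma).$$

If level $v$ is not crowded, then $Z_v\le2A_vN_v(2^{-v}\sigma)$, and Lemma A.1 gives

$$2^j\,\mathbb EU_j\le C2^{L-v}.\tag{12}$$

Level $0$ is never crowded, because $N_0\le K$ and $A_0=2K$. This proves the first claim.

Now fix $v$. The function $\varphi(i)=\log_2N_v(2^i)$ is nondecreasing on $\mathbb Z$ and takes values in $[0,(d+1)L]$. Each of its unit increments occurs $2v+d+1$ times in the following sum, so

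$$\sum_{j\in\mathbb Z}\big[\varphi(L-j+v+d+1)-\varphi(L-j-v)\big]\le(2v+d+1)(d+1)L .$$

All terms are nonnegative. If level $v$ is crowded in epoch $j$, the corresponding term exceeds $\log_2A_v$. Since $w_v\ge2^{-(L-v)/2}$, we have $\log_2A_v\ge(L-v+1)/2$. Also $L\le(v+1)(L-v+1)$. It follows that level $v$ is crowded in at most $C(v+1)^2$ epochs of $\mathcal J$.

In an epoch with no crowded level, apply (12) at level $L$. In an epoch whose lowest crowded level is $v\ge1$, apply it at level $v-1$. Summing gives

$$\sum_{j\in\mathcal J}2^j\,\mathbb EU_j\le C|\mathcal J|+C\sum_{v=1}^L(v+1)^22^{L-v}\le C(|\mathcal J|+K).\qquad\blacksquare$$

**Cumulative regret.** An epoch completed by time $T$ has $2^j/a\le T$, so $j\le J:=\lfloor\log_2(aT)\rfloor$. The first epoch contributes at most $H_1(2B+1)\le C$ to $\mathbb E\bar R_T$. Epoch $j+1$ contributes at most $H_{j+1}\mathbb EU_j$, and

$$H_{j+1}\le C2^j/a+Cj^{d(d+1)}.$$

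The distinct values of $m_j$ are powers of two, so their $d$-th powers sum to at most $2m_J^d$. The two parts of Lemma A.2 give

$$\mathbb E\bar R_T\le C+C\sum_{j\ge1}j^{d(d+2)}2^{-j}+\frac Ca\sum_{j\le J}2^j\mathbb EU_j\le C+\frac{C(J+m_J^d)}a.$$

If $a\le T$, then $J+m_J^d\le C(\log T+D_T)$. If $a>T$, then $(J+m_J^d)/a\le C\log^d(a^2)/a\le C$. This proves the upper bound in (8).

**Returned mixture.** Let $T\ge\max(a,T_0)$, and let $j\le2\log_2T$ be the last completed epoch. Then

$$T\le\sum_{i\le j+1}H_i\le C2^j/a+C(\log T)^{d(d+1)+1}.$$

For $T_0$ large enough, this gives $2^j\ge aT/C$. Hence $\mathbb E[\bar y_T-f^*]\le\mathbb EU_j\le Cm_j^d2^{-j}\le CD_T/(aT)$. $\blacksquare$

### A.6 Proof of the lower bounds

Work in DUET's model and fix an algorithm.

**The cost of the inner problem.** The gap $\bar y_t-f^*$ is at least the minimum of the first $kt$ variables $\xi$. By (3),

$$\mathbb E[\bar y_t-f^*]\ge\int_0^{1/p}(1-pu)^{kt}\,du=\frac1{p(kt+1)}\ge\frac1{a(t+1)}.$$

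Summing over $t$ proves (10).

**The cost of the first query.** Let $\rho=e^{-1/(2\ell^2)}$, so that $\rho\le G\le1$ on $\mathcal S$. By (2), both functions $\pm\frac B{2\ell}(r^{(1)}-r^{(2)})G(r)$ belong to $\mathcal F_B$. Each has minimum at most $-B\rho/(2\ell)$. They sum to zero, and the law of $r_1$ is the same for both. Thus one of them has $\mathbb E\Delta_1\ge B\rho/(2\ell)$. Both $\bar R_T$ and $\sum_t\Delta_t$ are at least $\Delta_1$.

**The cost of the outer problem.** We hide a small bump, following Scarlett et al. (2017). Iwazaki (2026) obtained order $D_T$ bumps on the sphere from polynomials. On the simplex we use Fejér's interpolation polynomials.

**Lemma A.3.** *For $T\ge T_0$, some $f\in\mathcal F_B$ satisfies*

$$\mathbb E[\bar y_T-f^*]\ge\frac{D_T}{CaT},\qquad\mathbb E\sum_{t\le T}\Delta_t\ge\frac{D_T}{Ca}.$$

*Proof.* Let $m=\lfloor\log T/(4d\log\log T)\rfloor$. For $1\le i\le m$, put

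$$x_i=\cos\frac{(2i-1)\pi}{2m},\qquad q_i(x)=\frac{4^{m-1}}{m^2}(1-xx_i)\prod_{s\ne i}(x-x_s)^2 .$$

These polynomials are nonnegative on $[-1,1]$ and satisfy $q_i(x_i)=1$ and $\sum_iq_i\equiv1$ (Fejér, 1916). The product formula shows that the absolute values of the coefficients of $q_i$ sum to at most $16^m$.

At least $m/(\pi d)-1$ of the $x_i$ lie in $[0,1/d]$. Let $\mathcal I$ be the set of $d$-tuples of their indices, so that $N=|\mathcal I|\asymp D_T$ for large $T$. For $\mathbf i\in\mathcal I$, define

$$h=\frac{\rho N}{4aT},\qquad f_{\mathbf i}(r)=-hG(r)\prod_{s=1}^dq_{i_s}(r^{(s)}).$$

Then $\sum_{\mathbf i}|f_{\mathbf i}|\le h$ on $\mathcal S$. Some point of $\mathcal S$ has first coordinates $x_{i_1},\dots,x_{i_d}$, so $\min f_{\mathbf i}\le-\rho h$. Each $q_i$ has degree below $2m$, so (2) gives

$$\|f_{\mathbf i}\|_\kappa\le h\,16^{md}\max(1,\ell)^{2md}(2m)^{md}\le h(\log T)^{2md}\le h\sqrt T\le B$$

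for $T\ge T_0$, uniformly in $a\ge1$.

Let $\mathbb E_0$ denote expectation under the zero objective. By averaging, some $f=f_{\mathbf i}$ satisfies $\mathbb E_0\sum_{t\le T}|f(r_t)|\le Th/N$.

The density of $\xi$ is nonincreasing on $[0,\infty)$. The total variation distance between the laws of $\xi$ and $\xi+u$ is therefore $\mathbb P(\xi\le|u|)\le p|u|$. Run the algorithm under $0$ and under $f$ with the same internal randomness, and couple each loss maximally until the first disagreement. The probability of a disagreement by time $T$ is at most

$$pk\,\mathbb E_0\sum_{t\le T}|f(r_t)|\le aTh/N=\rho/4 .$$

If the runs agree, all observed losses are nonnegative. Hence $\mathbb E[\bar y_T-f^*]\ge\frac34\rho h$. The coupling also gives $\mathbb E\sum_t|f(r_t)|\le Th/N+Th\rho/4$. Once $N\ge4/\rho$,

$$\mathbb E\sum_{t\le T}\Delta_t\ge T\rho h-Th/N-Th\rho/4\ge T\rho h/2 .$$

Substituting the value of $h$ proves both claims. $\blacksquare$

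The lower bound in (9) is the first claim of Lemma A.3. Since $\bar R_T\ge T(\bar y_T-f^*)$, the largest of the three costs gives the lower bound in (8). The cost of the first query and the second claim of Lemma A.3 give the lower bound in (7). $\blacksquare$

### A.7 Proof of Theorem 4.3

Inequality (10) was proved in App. A.6. In this subsection, constants may depend on $f$ and $a$.

We use the gradient inequality of Łojasiewicz (1963). If $F$ is real analytic near $\theta^*$, then $|F-F(\theta^*)|^\vartheta\le C\|\nabla F\|_1$ in a neighborhood of $\theta^*$, for some $\vartheta\in[1/2,1)$. Cover the compact set of minimizers of $F$ by finitely many such neighborhoods and take the largest exponent. This gives $\beta,u_0\in(0,1]$ such that

$$F-f^*\le C\|\nabla F\|_1^{1+\beta}\quad\text{wherever }F-f^*\le u_0 .\tag{13}$$

Let $\hat\theta$ be the point queried in Step 4 of epoch $j$, and put $X=\max_{\mathbb T^d}(|\eta|+\|\nabla\eta\|_1)$. Summing the bounds of Lemma 3.3 over $\mathcal Q_0$ gives

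$$\|X\|_{L^4}\le CKm\sigma\le Cj^{2d+1}2^{-j}.$$

Since $\hat\theta$ minimizes $\hat F$, we have $F(\hat\theta)-f^*\le2X$. The torus has no boundary, so $\nabla\hat F(\hat\theta)=0$ and $\|\nabla F(\hat\theta)\|_1\le X$. If $2X\le u_0$, apply (13). Otherwise use $2X\le(2X)^{1+\beta}/u_0^\beta$. In both cases $F(\hat\theta)-f^*\le CX^{1+\beta}$, whence

$$\mathbb E[F(\hat\theta)-f^*]\le C\big(j^{2d+1}2^{-j}\big)^{1+\beta}.\tag{14}$$

Call the last $(j^2-1)H_j$ iterations of epoch $j$ *late*. They form a deterministic set and all belong to Step 4. Since $H_j\asymp2^j$, an iteration $s$ of epoch $j$ satisfies $s\asymp j^22^j$. By (14), every late iteration $s$ has $\mathbb E\Delta_s\le Cs^{-1-\beta/2}$.

Let $t\ge2$ lie in epoch $j$. At most $\sum_{i\le j}H_i\le C2^j\le Ct/\log^2t$ of the first $t$ iterations are not late. The set $S_t$ of late iterations in $(\sqrt t,t]$ therefore satisfies

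$$|S_t|\ge t\Big(1-\frac C{\log^2t}\Big),\qquad\sum_{s\in S_t}\mathbb E\Delta_s\le Ct^{-\beta/4}.$$

Condition on the node observations, apply Lemma 3.2 to $S_t$ with unit weights, and take expectations. For large $t$,

$$\mathbb E[\bar y_t-f^*]\le\frac{1/a+Ct^{-\beta/4}}{|S_t|}\le\frac1{at}+\frac C{t\log^2t}.$$

Enlarging $C$ covers all $t\ge2$. Since $\sum_{t\ge2}1/(t\log^2t)$ converges, summing over $t$ gives $\mathbb E\bar R_T\le a^{-1}\log T+C$. $\blacksquare$
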